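# A short convergence proof for the safeguarded nonmonotone Barzilai–Borwein smoothing Newton method for weighted complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the convergence theorem of Wu and Liu for their nonmonotone Barzilai–Borwein smoothing Newton method for weighted complementarity problems. The equation block is assumed to be continuously differentiable and to satisfy a rank–monotonicity condition at the iterates and their accumulation points. If the initial level set is bounded, or merely if an accumulation point exists, the residual tends to zero and every accumulation point gives a solution. The proof applies the lemma that makes the line search finite a second time, at the accumulation point, and then uses only continuity. We also reprove quadratic convergence, without semismooth calculus or an error-bound theorem. That result assumes in addition that, at an accumulation point, every matrix in the generalized Jacobian is nonsingular and the equation block has a locally Lipschitz derivative.

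**Keywords:** weighted complementarity problem; smoothing Newton method; nonmonotone line search; global convergence; quadratic convergence

**Mathematics Subject Classification:** 65K05, 90C33

## 1. Introduction

A complementarity problem asks for two nonnegative vectors that satisfy a given equation and have zero componentwise product. Potra [1] replaced the zero by a prescribed weight vector. The resulting weighted complementarity problem (WCP) is

$$x\ge0,\qquad s\ge0,\qquad F(x,s,y)=0,\qquad x\circ s=w, \tag{1.1}$$

with unknowns $x,s\in\mathbb R^n$ and $y\in\mathbb R^m$. Throughout, $w\ge0$ is fixed, $F:\mathbb R^{2n+m}\to\mathbb R^{n+m}$ is continuously differentiable, and $\circ$ is the componentwise product.

Qi, Sun and Zhou [2] developed smoothing Newton methods in which the smoothing parameter is one of the unknowns. Zhang [3] treated linear WCPs by a smoothing Newton method. Tang and Zhang [4] treated general WCPs using a nonmonotone line search with a rational update of the reference value. Wu and Liu [5] kept this update and started the backtracking from a safeguarded Barzilai–Borwein (BB) factor [6]. They call the resulting algorithm NBB. Their main result is global convergence [5, Theorem 4.2], supplemented by a quadratic rate [5, Theorem 4.3]. Theirs is the only earlier proof of these results that we know.

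Several general arguments for Armijo-type methods are related. Like the proof in [5], they usually have two analytic stages: one shows that each line search ends, and another rules out vanishing steps near a nonsolution. Table 1 summarizes the second stage. Grapiglia and Sachs [7] have a short treatment of nonmonotone searches, but it requires a Lipschitz gradient and gradient-related directions, which are not assumed here.

**Table 1.** How a nonsolution is excluded as an accumulation point.

| Argument | Setting | Work needed beyond finiteness of the line search |
|---|---|---|
| Wu and Liu [5] | NBB | Identify the limit of the merit values, show that the steps vanish, pass to the limit in a difference quotient at the last rejected trial, and estimate the derivative again. |
| Qi, Sun and Zhou [2] | Monotone search, fixed trial steps | Make the linearization estimate uniform on a neighborhood, using uniform continuity of the Jacobian. |
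| Fliege and Svaiter [8]; see [9, Theorem 10] | Monotone steepest descent, fixed trial steps | Separate vanishing from nonvanishing steps. For vanishing steps, take a limit at a fixed trial and then let the trial tend to zero. |
| This paper | NBB | Apply the finiteness lemma at the limit and use continuity at one point. |

The closest idea is that of Fliege and Svaiter, who hold one trial step fixed while passing to the limit. We adapt it by passing to the limit in the whole input of the line search: the iterate, the reference value and the initial trial factor. If the reference values do not tend to zero, the limit is again a valid input. Its line search contains a strictly acceptable trial, and nearby searches cannot backtrack past the corresponding trial. This gives the following simplifications.

- The global proof differentiates once, at a fixed point (Lemma 3.3). It needs no uniform Taylor estimate, rejected trial, limit of difference quotients or case distinction on the steps.
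- The reference update is read as a weighted mean, as in the rule of Zhang and Hager [10]. This gives a contraction inequality for the reference values, so the limit of the merit values need not be identified first. The restriction $\gamma\le\mu_0$ imposed in [5] is not needed.
- Under the local hypotheses of [5], the quadratic rate follows from one linearization estimate, proved directly. The outline is that of Qi and Sun [11] and Qi [12], but none of their theorems is used.

The theorems are due to Wu and Liu, and our contribution is the shorter proof. We retain their norm representation of the smoothing function and the standard sign argument for nonsingularity, and prove both here. Deriving convergence from a definite decrease near each nonsolution is a classical principle; see Polak [13].

Section 2 fixes notation. Section 3 states the algorithm and shows that it is well defined. Section 4 proves convergence, and Section 5 concludes.

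## 2. Preliminaries

We use the Euclidean norm and the induced matrix norm. For a locally Lipschitz map $f$, the Clarke generalized Jacobian $\partial f(z^*)$ is the convex hull of all limits of $f'(z^j)$, where $z^j\to z^*$ through points of differentiability. We need only the fact that each such limit belongs to $\partial f(z^*)$.

Given a base point $z^*$, write

$$r_f(z)=f(z)-f(z^*)-f'(z)(z-z^*).$$

If $f'$ is Lipschitz near $z^*$, then

$$r_f(z)=\int_0^1\big[f'(z^*+t(z-z^*))-f'(z)\big](z-z^*)\,dt=O(\|z-z^*\|^2). \tag{2.1}$$

## 3. The NBB algorithm and its well-definedness

### 3.1. Smoothing reformulation of the WCP

Fix $\tau\in[0,2)$ and let $z=(\mu,x,s,y)\in\mathbb R^{1+2n+m}$. The smoothing function of [5] has components

$$\varphi_i(z)=(1+\mu)(x_i+s_i)-\sqrt{(1+\mu)^2\big[(x_i-s_i)^2+2\tau x_is_i\big]+(4-2\tau)w_i+2\mu^2}.$$

The plane vectors $a=(1,0)$ and $b=(\tau-1,\sqrt{\tau(2-\tau)})$ have unit length, and $\langle a,b\rangle=\tau-1$. Hence

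$$\varphi_i(z)=(1+\mu)(x_i+s_i)-\|G_i(z)\|, \tag{3.1}$$

where $G_i$ is the polynomial map

$$G_i(z)=\Big((1+\mu)(x_ia+s_ib),\ \sqrt{(4-2\tau)w_i},\ \sqrt2\,\mu\Big)\in\mathbb R^4.$$

Define

$$H(z)=\big(\mu,\ F(x,s,y),\ \varphi(z)\big),\qquad M(z)=\tfrac12\|H(z)\|^2.$$

By (3.1), $H$ is defined and locally Lipschitz everywhere. It is continuously differentiable where $\mu>0$, since no $G_i$ vanishes there.

**Lemma 3.1.** *$H(z)=0$ if and only if $\mu=0$ and $(x,s,y)$ solves (1.1).*

*Proof.* At $\mu=0$ we have $(x_i+s_i)^2-\|G_i\|^2=(4-2\tau)(x_is_i-w_i)$. Thus $\varphi_i=0$ exactly when $x_i+s_i\ge0$ and $x_is_i=w_i$. As $w_i\ge0$, this is equivalent to $x_i,s_i\ge0$ and $x_is_i=w_i$. □

The *rank–monotonicity condition* holds at $z$ if $F'_y(x,s,y)$ has rank $m$ and

$$F'(x,s,y)(\Delta x,\Delta s,\Delta y)=0\quad\Longrightarrow\quad\langle\Delta x,\Delta s\rangle\ge0.$$

**Assumption 3.1** (see [5, Assumption 3.1])**.** The rank–monotonicity condition holds at every iterate of Algorithm 3.1 below and at every accumulation point of the iterates.

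**Lemma 3.2.** *If $\mu>0$ and the rank–monotonicity condition holds at $z$, then $H'(z)$ is nonsingular.*

*Proof.* Let $v_i\in\mathbb R^2$ consist of the first two coordinates of $G_i/\|G_i\|$. The last coordinate is nonzero, so $\|v_i\|<1$. If $H'(z)\Delta z=0$, then $\Delta\mu=0$, and the row of $\varphi_i$, divided by $1+\mu$, reads

$$(1-\langle v_i,a\rangle)\Delta x_i+(1-\langle v_i,b\rangle)\Delta s_i=0.$$

Both coefficients are positive, so $\Delta x_i\Delta s_i<0$ unless $\Delta x_i=\Delta s_i=0$. The rows of $F$ give $\langle\Delta x,\Delta s\rangle\ge0$, whence $\Delta x=\Delta s=0$. Then $F'_y\Delta y=0$, and $\Delta y=0$. □

### 3.2. Safeguarded nonmonotone NBB algorithm

Fix $\lambda,\gamma,\sigma\in(0,1)$ with $\theta:=\sigma(2-\sqrt2\gamma)<1$, and fix $0<p_{\min}\le p_{\max}$. Let $h=(1,0,\dots,0)$. For $C>0$, $\mu>0$ and $H'(z)$ nonsingular, put

$$\beta(C)=\gamma\min\{1,C\},\qquad d(z,C)=H'(z)^{-1}\big(\beta(C)h-H(z)\big),$$

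$$g(z,C,\alpha)=(1-\theta\alpha)C-M\big(z+\alpha d(z,C)\big).$$

The acceptance test of [5], for full and damped steps alike, is $g\ge0$.

**Algorithm 3.1** (NBB [5])**.** Choose $z^0$ with $\mu_0>0$. Set $C_0=M(z^0)$ and $\alpha_{-1}=1$. For $k=0,1,\dots$, perform the following steps.

**Step 1.** Stop if $H(z^k)=0$. Otherwise compute $d^k=d(z^k,C_k)$.

**Step 2.** For $k\ge1$, let $q^k=H(z^k)-H(z^{k-1})$. If $k\ge1$ and $\langle z^k-z^{k-1},q^k\rangle>0$, let $p_k$ be the projection of $\langle z^k-z^{k-1},q^k\rangle/\|q^k\|^2$ onto $[p_{\min},p_{\max}]$. Otherwise let $p_k=p_{\max}$. Set

$$\rho_k=\max\big\{\min\{1,p_k\},\ \min\{p_{\max},\alpha_{k-1}\}\big\},$$

and replace $\rho_k$ by $\lambda$ if it equals $1$.

**Step 3.** Let $\alpha_k$ be the first term $\alpha$ of the decreasing list $1,\rho_k,\rho_k\lambda,\rho_k\lambda^2,\dots$ for which $g(z^k,C_k,\alpha)\ge0$.

**Step 4.** Set $z^{k+1}=z^k+\alpha_kd^k$ and

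$$C_{k+1}=\frac{(C_k+1)M(z^{k+1})}{M(z^{k+1})+1}. \tag{3.2}$$

**Remark 3.1.** In [5], $\rho_k$ is formed only after the full step fails. Forming it at every iteration does not change the iterates. The only property of Step 2 that we use is

$$\min\{\lambda,p_{\min}\}\le\rho_k<1. \tag{3.3}$$

### 3.3. Well-definedness

Call a pair $(z,C)$ *admissible* if $\mu>0$, $H'(z)$ is nonsingular and $M(z)\le C$. Then $C\ge\mu^2/2>0$. The next lemma is stated for every admissible pair, whether or not the algorithm visits it.

**Lemma 3.3.** *Let $(z,C)$ be admissible. Then $g$ is continuous at $(z,C,\alpha)$ for every $\alpha$, and $g(z,C,\alpha)>0$ for all sufficiently small $\alpha>0$.*

*Proof.* Continuity holds because $H'$ is continuous and nonsingular near $z$. With $d=d(z,C)$, differentiability at $z$ gives

$$H(z+\alpha d)=(1-\alpha)H(z)+\alpha\beta(C)h+o(\alpha).$$

Since $\|H(z)\|\le\sqrt{2C}$ and $\beta(C)\le\gamma\sqrt C$, we obtain, as $\alpha\downarrow0$,

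$$\|H(z+\alpha d)\|\le\sqrt{2C}\,\big[1-(1-\gamma/\sqrt2)\alpha\big]+o(\alpha).$$

Squaring yields $g(z,C,\alpha)\ge(1-\sigma)(2-\sqrt2\gamma)C\alpha+o(\alpha)$, and the coefficient of $\alpha$ is positive. □

**Theorem 3.1.** *Under Assumption 3.1, NBB generates an infinite sequence of admissible pairs $(z^k,C_k)$, and*

$$C_{k+1}\le\Big(1-\frac{\theta\alpha_k}{1+C_0}\Big)C_k,\qquad \mu_k\ge\min\{\mu_0,\beta(C_k)\}. \tag{3.4}$$

*Proof.* Suppose that $(z^k,C_k)$ is admissible, that $C_k\le C_0$, and that the bound on $\mu_k$ holds. This is true for $k=0$ by Lemma 3.2. Step 1 does not stop, since $\mu_k>0$. By Lemma 3.3, Step 3 finds $\alpha_k\in(0,1]$ with

$$M_+:=M(z^{k+1})\le(1-\theta\alpha_k)C_k.$$

By (3.2), $C_{k+1}$ is the mean of $M_+$ and $C_k$ with weights $1$ and $M_+$, respectively. Hence $M_+\le C_{k+1}\le C_k$ and

$$C_k-C_{k+1}=\frac{C_k-M_+}{1+M_+}\ge\frac{\theta\alpha_kC_k}{1+C_0}.$$

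The first row of the Newton equation gives

$$\mu_{k+1}=(1-\alpha_k)\mu_k+\alpha_k\beta(C_k)\ge\min\{\mu_0,\beta(C_k)\}>0.$$

Since $\beta(C_k)\ge\beta(C_{k+1})$, the bound on $\mu_{k+1}$ follows. Lemma 3.2 shows that $(z^{k+1},C_{k+1})$ is admissible, which completes the induction. □

## 4. Convergence analysis

### 4.1. Global convergence

The following statement contains [5, Theorem 4.2], the accumulation-point extension stated after it, and [5, Corollary 4.1].

**Theorem 4.1.** *Suppose that Assumption 3.1 holds.*

1. *If $\{z^k\}$ has an accumulation point, then $\|H(z^k)\|\to0$ and $\mu_k\to0$. Every accumulation point has the form $(0,x^*,s^*,y^*)$, where $(x^*,s^*,y^*)$ solves (1.1).*
2. *If $\mathcal L_0=\{z:\mu\ge0,\ M(z)\le C_0\}$ is bounded, then $\{z^k\}$ is bounded, so part 1 applies. If moreover $H$ has only one zero in $\mathcal L_0$, the whole sequence converges to it.*

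*Proof.* By (3.4), $C_k$ decreases to a limit $\bar C\ge0$. Suppose that $\bar C>0$. Using the accumulation point and (3.3), choose a subsequence along which

$$(z^k,C_k,\rho_k)\to(\bar z,\bar C,\bar\rho),\qquad\bar\rho>0.$$

Theorem 3.1 gives $M(\bar z)\le\bar C$ and $\bar\mu\ge\min\{\mu_0,\beta(\bar C)\}>0$. Thus $(\bar z,\bar C)$ is admissible by Lemma 3.2.

By Lemma 3.3, there is an integer $i\ge0$ with $g(\bar z,\bar C,\bar\rho\lambda^i)>0$. By continuity, $g(z^k,C_k,\rho_k\lambda^i)>0$ for all large $k$ in the subsequence. For these $k$, Step 3 gives $\alpha_k\ge\rho_k\lambda^i$. Inserting this in (3.4) and taking the limit, we get

$$\bar C\le\Big(1-\frac{\theta\bar\rho\lambda^i}{1+C_0}\Big)\bar C<\bar C,$$

a contradiction. Hence $\mu_k^2\le\|H(z^k)\|^2\le2C_k\to0$. Continuity of $H$ and Lemma 3.1 finish part 1.

For part 2, Theorem 3.1 places all iterates in the closed set $\mathcal L_0$. If this set is bounded, accumulation points exist, and by part 1 they are zeros of $H$ in $\mathcal L_0$. A bounded sequence with only one accumulation point converges. □

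### 4.2. Local quadratic convergence

**Lemma 4.1.** *Let $z^*=(0,x^*,s^*,y^*)$ be a zero of $H$. Suppose that every matrix in $\partial H(z^*)$ is nonsingular and that $F'$ is Lipschitz near $(x^*,s^*,y^*)$. Then, for $z$ near $z^*$ with $\mu>0$, the matrix $H'(z)$ is nonsingular and*

$$\|H'(z)^{-1}\|=O(1),\qquad r_H(z)=H(z)-H'(z)(z-z^*)=O(\|z-z^*\|^2).$$

*Proof.* If the assertion about the inverse failed, there would be points $z^j\to z^*$ with $\mu_j>0$ and unit vectors $\xi^j$ with $H'(z^j)\xi^j\to0$. The matrices $H'(z^j)$ are bounded because $H$ is locally Lipschitz. A subsequence of them would therefore converge to a singular element of $\partial H(z^*)$.

For the remainder, (2.1) covers every term in $H$ except a term $\|G_i\|$ with $G_i(z^*)=0$. For such a term, put $u=G_i(z)/\|G_i(z)\|$. Its value at $z$ is $u^\top G_i(z)$ and its derivative there is $u^\top G_i'(z)$. Hence

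$$r_{\|G_i\|}(z)=u^\top r_{G_i}(z)=O(\|z-z^*\|^2),$$

by (2.1) applied to the polynomial map $G_i$. □

The next statement contains [5, Theorem 4.3 and Corollary 4.2].

**Theorem 4.2.** *Suppose that Assumption 3.1 holds, and let $z^*=(\mu^*,x^*,s^*,y^*)$ be an accumulation point of $\{z^k\}$. Suppose that every matrix in $\partial H(z^*)$ is nonsingular and that $F'$ is Lipschitz near $(x^*,s^*,y^*)$. Then $z^k\to z^*$, $\alpha_k=1$ for all large $k$, and*

$$\|z^{k+1}-z^*\|=O(\|z^k-z^*\|^2).$$

*Proof.* Theorem 4.1 gives $H(z^*)=0$, so Lemma 4.1 applies. Put $e_k=\|z^k-z^*\|$. The estimates below hold for every $k$ with $e_k$ sufficiently small, with constants independent of $k$.

By (3.2) and $C_0=M(z^0)$, we have $C_k\le(1+C_0)M(z^k)$ for all $k$. As $H$ is locally Lipschitz, $\beta(C_k)\le C_k=O(e_k^2)$. Therefore

$$z^k+d^k-z^*=H'(z^k)^{-1}\big(\beta(C_k)h-r_H(z^k)\big)=O(e_k^2). \tag{4.1}$$

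Similarly, $z^k-z^*=H'(z^k)^{-1}(H(z^k)-r_H(z^k))$ gives $e_k=O(\|H(z^k)\|)+O(e_k^2)$. Absorbing the last term and squaring, we get $e_k^2=O(M(z^k))=O(C_k)$. By (4.1),

$$M(z^k+d^k)=O(e_k^4)=O(e_k^2)\,C_k\le(1-\theta)C_k$$

for small $e_k$, so the full step is accepted.

Consequently there are $c,\delta>0$ such that $e_k\le\delta$ implies $\alpha_k=1$ and $e_{k+1}\le ce_k^2\le e_k/2$. Some $k$ satisfies $e_k\le\delta$, because $z^*$ is an accumulation point. Induction from that index proves all three assertions. □

## 5. Conclusions and outlook

Under the rank–monotonicity assumption, and given an accumulation point, global convergence of NBB follows from the same lemma that makes its line search finite. The additional ingredients are the two inequalities (3.4) and continuity. Under the regularity hypotheses of Theorem 4.2, one linearization estimate gives both eventual full steps and the quadratic rate. All of these conclusions hold without the restriction $\gamma\le\mu_0$.

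The proof of Theorem 4.1 gives no bound on the number of iterations, since the index $i$ depends on the limit point. Such a bound would need quantitative information on $H'$ and its inverse.
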